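# Proving Permissive Planning Tractable with a Single Tally

Claude

*Autonomous unpublished manuscript*

## Abstract

DeJong and Bennett (1995) showed that single schema permissive planning is tractable. From polynomially many problems, however large the bias space, a planner can with high probability adopt a schema that works in the real world or rightly decline to adopt one. Their argument uses nested loops, three sample sizes and four kinds of failure. Here we give a self-contained proof with one loop, one sample size and one bad event. Each time a schema is generated it is tried once, and its payoff minus the adequacy threshold is added to its balance. One variance calculation controls all the balances at once. The conclusion is slightly stronger than the original: the adopted schema exceeds the threshold itself, with no tolerance subtracted.

## 1 Introduction

A plan that is correct in a planner's model may fail in the world. Permissive planning keeps the model and learns which plans to prefer. Its main guarantee is Theorem 2 of (DeJong and Bennett 1995), which we reprove.

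The usual route to such a guarantee has two stages. One first shows that a good candidate is likely to be generated, and then that repeated testing is likely to judge every candidate correctly. We replace both stages by estimating a single product: the probability of generating a schema times its margin over the threshold. This product has the same sign as the margin, and it is bounded away from zero for a good schema. It can also be estimated for infinitely many schemata together, because the generation probabilities sum to at most one.

### 1.1 Payoffs and Adequacy

A problem consists of an initial state and a goal. Problems of one class are drawn independently from an unknown distribution. A planner *ISolves* a problem if it offers a plan that reaches the goal according to its internal model. It *ESolves* the problem if that plan reaches the goal when executed. Fix constants $\gamma\le\beta\le 0<\alpha$.

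**Definition.** The *payoff* from trying a planner on a problem is

$$
r=\begin{cases}
\alpha & \text{if it ISolves and ESolves the problem,}\\
\beta & \text{if it does not ISolve the problem,}\\
\gamma & \text{if it ISolves but does not ESolve the problem.}
\end{cases}\tag{1}
$$

Its *adequacy* is its expected payoff on a random problem.

### 1.2 The Bias Space

A *schema* is a reusable solution, given by a plan pattern, a goal pattern and preconditions. Schemata are finite expressions, compared up to renaming of variables. A *single schema planner* holds at most one schema, and that schema is its bias. We write $A(s)$ for the adequacy of the planner that holds $s$.

The *bias space* consists of the schemata that explanation-based learning (EBL) can acquire from problems of the class. It is countable and may be infinite.

## 2 Restricted Permissive Planning Needs Only a Tally

We are given a threshold $T$ with $\beta\le T\le\alpha$, and parameters $\varepsilon,\delta\in(0,1)$.

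**Definition.** A procedure performs *single schema permissive planning* if it always halts, either adopting a schema or refusing all further problems, and with probability at least $1-\delta$ both of the following hold:

- **(a)** it does not adopt a schema of adequacy below $T-\varepsilon$;
- **(b)** it does adopt a schema if the bias space contains one of adequacy at least $T+\varepsilon$.

These conditions give the three clauses of DeJong and Bennett's restricted permissive planning. If some schema reaches $T+\varepsilon$, one that reaches $T-\varepsilon$ is adopted. If none reaches $T-\varepsilon$, the procedure refuses. In between, either outcome is allowed.

The hypotheses are that EBL is honest and fair and that schemata are applied conformably. The original describes the generalization step of EBL only in words. We make it explicit in its standard proof-tree form (Mitchell et al. 1986; Mooney and Bennett 1986).

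### 2.1 Honest and Fair EBL

The planner's model is a set of rules containing variables. An *explanation* for a problem $x$ is a proof tree built from instances of these rules. Its root asserts that some plan achieves the goal of $x$, and its leaves are conditions that hold in the initial state of $x$. The *structure* of a proof tree records which rule is used at each step and omits the variable bindings.

EBL generalizes an explanation and reads a schema off the result, taking the plan and goal patterns from the root and the preconditions from the leaves. *Honest* EBL keeps no needless restriction from the example. It uses the most general proof tree with the given structure, which is found by unification and is unique up to renaming. A schema obtained in this way from some explanation for $x$ is *acquirable from* $x$.

On a random problem, EBL succeeds within its resource bound with probability $\rho>0$, and otherwise returns $\Lambda$. It is *fair*: given the problem and given success, it returns a schema acquirable from that problem, and each such schema has probability at least $p_{\min}>0$. Every call uses fresh randomness.

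Like the original proof, we take the difficulty of a problem to be independent of its other properties. What we use is that, for each schema $s$, the success of EBL on a random problem is independent of whether $s$ ISolves that problem.

### 2.2 Conformable Application

The planner applies a schema to $x$ by finding a substitution under which the preconditions hold in the initial state and the goal pattern covers the goal. It then offers the instantiated plan. If it finds no such substitution, it offers nothing. Application is *conformable* if no part of the goal pattern is left over, so that the instantiated pattern is exactly the goal of $x$.

Let $\pi(s)$ be the probability that EBL returns $s$ when run on a random problem. Note that $\sum_s\pi(s)\le 1$.

**Lemma 1.** Every schema $s$ in the bias space satisfies

$$
\pi(s)\ \ge\ \rho\,p_{\min}\,\frac{A(s)-\beta}{\alpha-\beta}.\tag{2}
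$$

**Proof.** Let $E$ be a most general proof tree from which $s$ is read. Suppose that $s$ ISolves $x$ using a substitution $\sigma$. Then $E\sigma$ is a proof tree with the same structure as $E$. Its leaves hold in the initial state of $x$, and by conformability the goal at its root is that of $x$. So $E\sigma$ is an explanation for $x$. By honesty it generalizes back to $E$, and hence $s$ is acquirable from $x$.

Let $c$ be the probability that $s$ ISolves a random problem. By the preceding paragraph, independence and fairness, $\pi(s)\ge c\rho p_{\min}$. By (1), $A(s)\le c\alpha+(1-c)\beta$, so $c\ge (A(s)-\beta)/(\alpha-\beta)$. QED

Informally, a useful schema is generated often. This observation is DeJong and Bennett's, and Lemma 1 condenses their Lemmas 2–5.

### 2.3 Single Schema Planning

**Theorem 1.** With honest, fair EBL and conformable application, single schema permissive planning is tractable. Specifically, put

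$$
q=\rho\,p_{\min}\,\frac{T+\varepsilon-\beta}{\alpha-\beta},
\qquad
n=\left\lceil\frac{4(\alpha-\gamma)^2}{q^2\varepsilon^2\delta}\right\rceil .
$$

Then $2n$ problems suffice, even if (a) is strengthened to require that any adopted schema have adequacy greater than $T$.

Tractability means that the number of problems drawn does not depend on the size of the bias space and is polynomially bounded in the other parameters. Here $q\ge\rho p_{\min}\varepsilon/(\alpha-\gamma)$, so for every threshold

$$
2n\ \le\ 2+\frac{8(\alpha-\gamma)^4}{\rho^2p_{\min}^2\,\varepsilon^4\,\delta}.
$$

**Proof.** We use the following algorithm, which halts after drawing at most $2n$ problems.

```
Algorithm TALLY
  Set b = nqε/2
  % Every balance B(s) starts at 0. Only generated schemata are stored. %
  REPEAT n times
      Draw a problem x and set s = EBL(x)
      IF s ≠ Λ THEN
          Try s on a fresh problem and observe the payoff r
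          Set B(s) = B(s) + (r − T)
  END REPEAT
  IF some s has B(s) ≥ b THEN adopt any such s ELSE refuse
```

Fix any schema $s$ in the bias space. Its final balance $B(s)$ is a sum of $n$ independent contributions, one from each round. A contribution is zero unless the round generates $s$, which happens with probability $\pi(s)$. In that case it has absolute value at most $\alpha-\gamma$ and, because the test problem is fresh, mean $A(s)-T$. Bounding each variance by the second moment gives

$$
\mathbb E\,B(s)=n\,\pi(s)\,\bigl(A(s)-T\bigr),
\qquad
\operatorname{Var}B(s)\le n\,\pi(s)\,(\alpha-\gamma)^2.\tag{3}
$$

Chebyshev's inequality says that $\Pr(|Y-\mathbb EY|\ge b)\le\operatorname{Var}(Y)/b^2$. Summing it over all schemata and using $\sum_s\pi(s)\le1$, we obtain

$$
\Pr\Bigl(|B(s)-\mathbb E\,B(s)|\ge b\ \text{ for some } s\Bigr)
\ \le\ \frac{n(\alpha-\gamma)^2}{b^2}
\ =\ \frac{4(\alpha-\gamma)^2}{nq^2\varepsilon^2}
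\ \le\ \delta .
$$

So with probability at least $1-\delta$, every balance differs from its mean by less than $b$. Suppose this is so.

**(a)** If $s$ is adopted, then $B(s)\ge b$, so $\mathbb E\,B(s)>0$. By (3), $A(s)>T$.

**(b)** If some $s$ has $A(s)\ge T+\varepsilon$, then $\pi(s)\ge q$ by (2), so $\mathbb E\,B(s)\ge nq\varepsilon=2b$ by (3). Hence $B(s)>b$, and a schema is adopted. QED

## 3 Conclusions

The closest earlier proof is that of DeJong and Bennett (1995). It chooses separate numbers of EBL attempts, candidates and tests per candidate. It then divides $\delta$ among four failures: accepting a bad schema, obtaining too few schemata, missing the good schema, and rejecting the good schema.

We know of no later proof written for this theorem. Once (2) is available, however, the task is an instance of finding a good arm in an infinite-armed bandit (Goschin et al. 2013; Aziz et al. 2018; Gong and Sellke 2023). The simplest argument we know in that setting draws $M$ candidates and tests each $N$ times. It bounds the chance of missing a good one by $(1-q)^M$, bounds the testing errors by Hoeffding's inequality, and splits $\delta$ between the two. The tally removes the inner loop, the second sample size, the separate discovery argument and the splitting of $\delta$, and it needs no exponential inequality. This is possible because (2) says more than that good schemata are common. It says that each good schema *recurs*, so generation itself supplies the repeated tests.

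The ingredients have precedents. Summing variances against a probability distribution is the standard way to learn a discrete distribution in $\ell_2$ without dependence on its support (see, e.g., Waggoner 2015). Totalling scores over identical generated outputs is known for language models as weighted voting (e.g., Uesato et al. 2022). Such voting ranks outputs by probability times score (Wu et al. 2024), so it can miss the best output (Di et al. 2025). Our contribution is to subtract the threshold from each score, so that an unknown generation probability cannot reverse the sign of a mean, and to observe that (2) then yields the whole theorem.

Two modelling points should be kept in view. The algorithm recognizes a schema it has seen before, which it does by comparing expressions. Also, proof trees are used only to show that a schema is acquirable from every problem it ISolves. The original needs the same fact and sketches it as its Lemma 4. The rest of our argument applies unchanged to any account of EBL with that property.

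We have aimed at the simplest proof rather than the smallest polynomial, and the bandit methods above use fewer samples. The original bound and ours are incomparable. Ours has no factor $\ln^2(6/\delta)$ and stays finite as $T$ approaches $\beta$, but it carries $1/\rho^2$ as a factor, where the original has it in an additive term.
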